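# Variable Length Coding under Maximal Error over the Two-User Multiple-Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable length codes whose error probability must be small for every message pair, over two-user discrete memoryless multiple-access channels on which both users have positive capacity. The setting is Musy's. Encoders are deterministic, there is no feedback, and each message has its own decoding time. Rates are measured by the expected decoding times under uniform messages, which tend to infinity. Two parameters $r_1,r_2\in[0,1]$ limit how far apart the decoding times may be. We prove that the maximal-error and average-error regions coincide for every such channel if and only if $(r_1,r_2)$ lies on the boundary of the unit square. In particular, with a common decoding time the whole average-error capacity region is achievable with vanishing maximal error, which block codes cannot do in general. For each interior point of the square, we construct a deterministic channel whose two variable length regions differ although its two block code regions agree.

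## I. Introduction

This paper asks how far the variable length coding results of Musy [10] can be strengthened from average to maximal error probability. In that model, two transmitters send infinite codewords over a multiple-access channel without feedback. The receiver decodes message $i$ at a stopping time $N_i$. Its rate is $\log M_i/E[N_i]$, where the expectation is over the noise and uniform messages. The region $\mathcal C_{r_1,r_2}$ collects the rates achievable with vanishing average error when $E[\min(N_1,N_2)]\ge r_iE[N_i]$ for $i=1,2$.

Thus $r_1=r_2=1$ imposes a common decoding time, $r_1=1$ imposes a decoding order, and $r_1,r_2<1$ lets the order be random. We keep this model, with deterministic encoders, and write $\hat{\mathcal C}_{r_1,r_2}$ for the region obtained under maximal error.

For block codes, Dueck [4] showed that the maximal-error region can be strictly smaller than the average-error region, and no general characterization of it is known (see [7]). The known ways to close this gap give something to the encoders. Cai [3] uses a random key, and Noorzad, Effros and Langberg [11] use a helper that sees both messages. The results of [10] concern average error, as does later work on separate deadlines [8] and on variable length multiple-access codes [12], [14]. A footnote in [10], citing Dueck, expects the maximal criterion to change the variable length region too.

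On a deterministic channel it is easy to see why waiting helps. The receiver can stop once a single message pair explains the output, so the few ambiguous pairs cost time but cause no errors. On a noisy channel this reasoning fails. A rare pair may usually produce outputs that resemble those of other pairs. It cannot simply be deleted, because the message pairs must form a product set.

Our main result (Theorem 9) is that, among channels on which both users have positive capacity,

$$\hat{\mathcal C}_{r_1,r_2}=\mathcal C_{r_1,r_2}\ \text{ for every channel}\quad\Longleftrightarrow\quad (r_1,r_2)\notin(0,1)^2 .$$

So Dueck's gap disappears when the decoding time is common or the decoding order is fixed. When the order may be random, a new gap appears, even on channels that have none for block codes.

We also show that the i.i.d. codebooks of [10], which need no agreement between the transmitters, achieve the same rates under maximal error. The error exponent we obtain cannot be multiplied by any constant larger than one in general.

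Section II gives the definitions. Section III proves an outer bound for a particular channel under maximal error, and Section IV comments on it. Section V exceeds that bound under average error. Section VI contains the results for general channels and completes the characterization.

## II. Definitions

The channel is a transition probability $p(y|x_1,x_2)$ on finite alphabets, used without memory. Logarithms are natural unless a base is shown, $h$ is the binary entropy function, and $[q]=\{1,\dots,q\}$. We assume throughout that

$$C_1=\max I(X_1;Y|X_2)\quad\text{and}\quad C_2=\max I(X_2;Y|X_1)$$

are positive, the maxima being over product distributions. The average-error block code region $\mathcal R_{MAC}$ consists of the nonnegative pairs $(R_1,R_2)$ for which

$$\Delta=\min\{I(X_1;Y|X_2,Q)-R_1,\ I(X_2;Y|X_1,Q)-R_2,\ I(X_1,X_2;Y|Q)-R_1-R_2\}\tag{1}$$

is nonnegative for some distribution $P_QP_{X_1|Q}P_{X_2|Q}$ with $Q$ finite.

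An $(M_1,M_2,N_1,N_2)$ *variable length code* assigns a fixed infinite input sequence to each message $w_i\in[M_i]$. It has two stopping times $N_1,N_2$ for the output sequence, and two decoding functions $g_i(Y^{N_i})$. Put $N=\min(N_1,N_2)$.

Let $P_e(w_1,w_2)$ be the probability that at least one decision is wrong when $(w_1,w_2)$ is sent. Its average over message pairs is $P_e$, and its maximum is $\hat P_e$. Under both criteria, expected decoding times refer to independent uniform messages $W_1,W_2$.

**Definition 1.** A nonnegative pair $(R_1,R_2)$ belongs to $\mathcal C_{r_1,r_2}$ if there is a sequence of codes with finite expected decoding times such that $P_e\to0$ and, for $i=1,2$,

$$E[N_i]\to\infty,\qquad E[N]\ge r_iE[N_i],\qquad \liminf\frac{\log M_i}{E[N_i]}\ge R_i .$$

The region $\hat{\mathcal C}_{r_1,r_2}$ is defined in the same way with $\hat P_e\to0$.

This is the asymptotic notion of achievability of [10, Appendix B]. Both regions are closed, by a diagonal argument, and $\hat{\mathcal C}_{r_1,r_2}\subseteq\mathcal C_{r_1,r_2}$.

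## III. Outer Bound for a Deterministic Channel

Fix integers $q\ge150$ and $k\ge2$. The channel $V_{q,k}$ has $\mathcal X_1=[q]\cup\{*\}$ and $\mathcal X_2=\mathcal Y=[q]^k$. Write $x_2=(u,v,s)$ with $u,s\in[q]$ and $v\in[q]^{k-2}$. The output is $(u,v,z)$, where

$$z=\begin{cases}s&\text{if }x_1\in\{*,u\},\\ x_1&\text{otherwise.}\end{cases}$$

The outputs and decoding times are functions of the message pair. A code with $\hat P_e<1$ therefore makes no errors, and we call it *error-free*.

Two lemmas prepare the bound. The first shows that the first input can rarely be identified with certainty when both codebooks have nearly full rate.

**Lemma 1.** Let $A\subseteq\mathcal X_1^m$ and $B\subseteq\mathcal X_2^m$. Call a pair in $A\times B$ *clear* if every pair in $A\times B$ with the same output has the same first component. The number of clear pairs is at most $2q^{(k+1)m}e^{-m/50}$.

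*Proof.* We use McDiarmid's inequality [9]. Suppose a function of $\ell$ independent variables changes by at most one when one variable changes. Then it deviates from its mean by at least $d$, in a given direction, with probability at most $e^{-2d^2/\ell}$.

Let $F,G\subseteq[q]^\ell$ be nonempty sets at Hamming distance at least $d$, and let $\mu$ be the mean distance of a uniform word from $G$. The densities of $G$ and $F$ are at most $e^{-2\mu^2/\ell}$ and $e^{-2((d-\mu)^+)^2/\ell}$. This gives the standard blowing-up estimate

$$|F||G|\le q^{2\ell}e^{-d^2/\ell}.\tag{2}$$

The sequence $v$ is visible in the output, so its $q^{(k-2)m}$ values can be treated separately. We may therefore assume $k=2$, and write the elements of $A\times B$ as triples $(x,u,s)$ of words.

For such a triple, let $J=\{t:x_t\in\{*,u_t\}\}$. The word $z$ equals $s$ on $J$ and $x$ on $J^c$. Call the triple *near* if some $(u,s')\in B$ has $s'_J=s_J$ and the set

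$$D=\{t\in J^c:s'_t\ne x_t\}$$

has at most $m/5$ elements. Otherwise call it *far*.

To count far triples, fix $u$, $J$, $x_J$ and $s_J$. Let $G$ be the set of words $s'_{J^c}$ with $(u,s')\in B$ and $s'_J=s_J$. In a far triple, $s_{J^c}$ belongs to $G$, and $x_{J^c}$ is at distance more than $m/5$ from $G$. By (2), there are at most $q^{2|J^c|}e^{-m/25}$ possibilities. Summing over the fixed data, the number of far triples is at most

$$q^m\sum_{j=0}^m\binom mj(2q)^jq^{2(m-j)}e^{-m/25}=q^{2m}(q+2)^me^{-m/25}.\tag{3}$$

Now take a triple that is near and clear, with $s'$ and $D$ as above. Suppose $x'\in A$ satisfies

$$x'_t=x_t\ \text{ for }t\in D,\qquad x'_t\in\{x_t,u_t\}\ \text{ for }t\notin D.\tag{4}$$

Then $(x',u,s')$ has the same output as $(x,u,s)$. On $J$ its last output symbol is $s'_t=s_t$. On $D$ that symbol is $x_t$. On $J^c\setminus D$ it is $x_t$ or $s'_t$, and these are equal. Since the triple is clear, $x'=x$.

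Say that $(x,u)$ is *$D$-isolated* if $x$ is the only word of $A$ satisfying (4). For fixed $D$, record the ordered pair $(x_t,u_t)$ at each $t\in D$, and the unordered pair at each $t\notin D$. Two $D$-isolated pairs with the same record have the same $x$, by (4), and hence the same $u$.

There are $q(q+1)$ ordered and $q(q+3)/2$ unordered pairs of letters. So for $|D|\le m/5$, at most $(q(q+3))^m2^{-4m/5}$ pairs are $D$-isolated. There are at most $e^{mh(1/5)}$ choices of $D$ and $q^m$ choices of $s$. Since $\frac45\log2-h(\frac15)>0.054>\frac1{25}$, the number of near and clear triples is at most

$$q^{2m}(q+3)^me^{-m/25}.\tag{5}$$

Add (3) and (5), and use $q+3\le qe^{1/50}$. ∎

The second lemma turns this count into a restriction on decoding times.

**Lemma 2.** Consider an error-free code for $V_{q,k}$ and integers $1\le t_1\le t_2$. With $\mathcal E_i=\{N_i\le t_i\}$,

$$\Pr(\mathcal E_1)\Pr(\mathcal E_2)\le\Pr(\mathcal E_1^c\cap\mathcal E_2^c)+\frac{3q^{t_1+kt_2}}{M_1M_2}\,e^{-t_1/50}.\tag{6}$$

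*Proof.* View each $\mathcal E_i$ as a set of message pairs. Let $\mathcal A$ be the projection of $\mathcal E_1$ on the first message, and $\mathcal B$ the projection of $\mathcal E_2$ on the second. By independence, $\Pr(\mathcal A\times\mathcal B)\ge\Pr(\mathcal E_1)\Pr(\mathcal E_2)$.

Different messages in $\mathcal A$ have different codeword prefixes of length $t_1$. Otherwise one would be decoded as the other for some second message. Likewise, different messages in $\mathcal B$ have different prefixes of length $t_2$.

For a pair in $(\mathcal A\times\mathcal B)\cap\mathcal E_2$, the output $y^{t_2}$ determines $w_2$. Each letter of the first input must lie in $\{*,u_t,z_t\}$. Hence there are at most

$$q^{kt_2}3^{t_1}\le q^{t_1+kt_2}e^{-t_1/50}$$

such pairs.

To count $(\mathcal A\times\mathcal B)\cap\mathcal E_1$, partition $\mathcal B$ according to the letters sent at times $t_1+1,\dots,t_2$. There are at most $q^{k(t_2-t_1)}$ classes, and within a class the prefixes of length $t_1$ are distinct. Apply Lemma 1 to the prefixes of $\mathcal A$ and those of one class. Every pair in $\mathcal E_1$ is clear, because the code is error-free. Summing over classes gives at most $2q^{t_1+kt_2}e^{-t_1/50}$ pairs.

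The remaining pairs of $\mathcal A\times\mathcal B$ lie in $\mathcal E_1^c\cap\mathcal E_2^c$. ∎

Now fix $(r_1,r_2)\in(0,1)^2$, and choose $k\ge2$ with $r_2<1-r_2/k$. For $0<\lambda<1$ put

$$\beta=\frac{k-r_2}{k-\lambda},\qquad\sigma=k(1-\beta),\qquad\alpha=\frac{\sigma}{1-\lambda}.$$

These numbers satisfy

$$\beta+\frac{(1-\lambda)\alpha}{k}=1,\qquad(1-\lambda)\alpha+\lambda\beta=\sigma+\lambda\beta=r_2.\tag{7}$$

As $\lambda\to0$, both $\alpha$ and $\sigma$ tend to $r_2$, and $\beta$ tends to $1-r_2/k$. We can therefore fix $\lambda>0$ so small that

$$\lambda<\sigma,\qquad\alpha<\beta<1,\qquad\sigma+\frac{\lambda\beta}{\alpha r_1}<\beta,\qquad r_1(\alpha+\lambda\beta)<r_2.\tag{8}$$

None of these choices depends on $q$. Define

$$R_1^*=\Big(1-\frac4q\Big)\frac{\alpha}{\alpha+\lambda\beta}\log q,\qquad R_2^*=k\beta\log q.$$

**Theorem 3 (Outer bound).** For all sufficiently large $q$, the pair $(R_1^*,R_2^*)$ lies outside the region $\hat{\mathcal C}_{r_1,r_2}$ of $V_{q,k}$.

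*Proof.* Suppose a sequence of codes achieves this pair. We may assume that the codes are error-free. We first let the length grow with $q$ fixed. Constants in $O(\cdot)$ do not depend on $q$.

For every $t\ge0$, an error-free code satisfies

$$\Pr(N_1\le t)\le\frac{q^t}{M_1},\qquad\Pr(N_2\le t)\le\frac{q^{kt}}{M_2},\qquad\Pr(kN_2+N_1-N\le t)\le\frac{(t+1)^2q^t}{M_1M_2}.\tag{9}$$

For the first bound, fix $w_2$; each output letter then has at most $q$ values. For the second, fix $w_1$ and count output words. For the third, consider the pairs with $N_1=t_1$ and $N_2=t_2$. The first $t_2$ outputs determine $w_2$, and each later output then has at most $q$ values. So there are at most $q^{kt_2+(t_1-t_2)^+}$ such pairs. At most $(t+1)^2$ values of $(t_1,t_2)$ contribute.

Put $n=E[N_2]$. Then $E[N_1]\le n/r_1$. By (9) and Markov's inequality, both ratios $\log M_i/n$ are bounded. Pass to a subsequence along which the following limits exist:

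$$a=\lim\frac{\log_qM_1}{n},\qquad b=\lim\frac{\log_qM_2}{kn},\qquad\nu=\lim\frac{E[N]}n,\qquad\nu_1=\lim\frac{E[N_1]}n,\qquad\pi=\lim\Pr(N_2<N_1).$$

The assumptions on the codes give $a>0$ and

$$r_2\le\nu\le\nu_1\le\frac1{r_1},\qquad b\ge\beta,\qquad\nu_1-a\le\frac{\lambda\beta}{\alpha}a+\frac4{r_1q}.\tag{10}$$

By (9), for every $\delta>0$ the following hold with probability tending to one:

$$N_1\ge(a-\delta)n,\qquad N_2\ge(b-\delta)n,\qquad kN_2+N_1-N\ge(a+kb-\delta)n.\tag{11}$$

On $\{N_1\le N_2\}$, the last inequality is a lower bound on $kN_2$. Taking expectations, and separating the two orders where needed, we obtain $a\le\nu_1$ and

$$k+\nu_1-\nu\ge a+kb,\tag{12}$$

$$k\ge kb+(1-\pi)a,\tag{13}$$

$$\xi:=\nu-(1-\pi)a-\pi b\ge0.\tag{14}$$

We next show that $\xi$ is small and that $\pi$ is close to $\lambda$. Since $k(1-b)\le\sigma$, relations (7), (10) and (12) give

$$r_2\le\nu\le\sigma+\frac{\lambda\beta}{\alpha}a+\frac4{r_1q}=r_2+\frac{\lambda\beta}{\alpha}(a-\alpha)+\frac4{r_1q}.\tag{15}$$

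In particular $a\ge\alpha-O(1/q)$. Also $a\le1/r_1$, so (8) and (15) give $\nu<\beta$ for large $q$. As $b\ge\beta$, inequality (14) then forces $a<\beta$.

From (13) we have $1-\pi\le\sigma/a$. Therefore

$$\nu-\xi\ge\beta-(1-\pi)(\beta-a)\ge\sigma+\beta-\frac{\sigma\beta}{a}=r_2+\frac{\sigma\beta}{a\alpha}(a-\alpha).$$

Comparison with (15) yields

$$\xi+\frac\beta\alpha\Big(\frac\sigma a-\lambda\Big)(a-\alpha)\le\frac4{r_1q}.$$

For large $q$, the factor $\sigma/a-\lambda$ lies between $\sigma-\lambda>0$ and $2\sigma/\alpha$. Hence $a=\alpha+O(1/q)$ and $\xi=O(1/q)$, and (15) gives $\nu=r_2+O(1/q)$.

The inequality $1-\pi\le\sigma/a$ now gives $\pi\ge\lambda-O(1/q)$. The inequality $(1-\pi)a+\pi\beta\le\nu$, together with (7), gives $\pi\le\lambda+O(1/q)$.

Let $Z=N/n-a$ on $\{N_1\le N_2\}$, and $Z=N/n-b$ elsewhere. Then $E[Z]\to\xi$. The negative part of $Z$ is bounded, and it tends to zero in probability by (11). Thus $E[Z^+]\to\xi$, and

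$$\limsup\Pr(Z>q^{-1/2})=O(q^{-1/2}).$$

Apply Lemma 2 with $t_1=\lfloor(a+q^{-1/2})n\rfloor$ and $t_2=\lfloor(b+q^{-1/2})n\rfloor$. When $Z\le q^{-1/2}$, the order $N_1\le N_2$ implies $\mathcal E_1$, and the other order implies $\mathcal E_2$. In the limit, the left side of (6) is therefore at least $\lambda(1-\lambda)-O(q^{-1/2})$, while the first term on the right is $O(q^{-1/2})$.

The logarithm of the second term, divided by $n$, tends to

$$(k+1)q^{-1/2}\log q-\frac{a+q^{-1/2}}{50}.$$

This is negative for large $q$, so that term vanishes. We get $\lambda(1-\lambda)\le O(q^{-1/2})$, which is false for large $q$. ∎

## IV. Comments on the Outer Bound

The channel $V_{q,k}$ has no gap between the two criteria for block codes. Counting outputs gives $R_1\le\log q$ and $R_1+R_2\le k\log q$. If the second transmitter always sets $s=u$, then $z=x_1$ for all $x_1\in[q]$, and the pair $(\log q,(k-1)\log q)$ is achieved without error. If the first transmitter sends $*$, the pair $(0,k\log q)$ is achieved without error. Time-sharing gives all of $\mathcal R_{MAC}$. So Theorem 3 is not a consequence of Dueck's gap.

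The obstruction comes from the random order. To be decoded first on some occasions, the second transmitter must send at nearly full rate, and it cannot afford to set $s=u$. Coincidences $x_1=u$ then occur. For a typical message pair they affect only a fraction $1/q$ of the letters. Exceptional pairs have many more, which lets one codeword of the first user imitate another. Under average error the receiver may ignore these pairs, and the next section uses this freedom.

## V. Achievability and Coding Scheme

The idea of mixing the two decoding orders comes from [10, Sec. V], where both transmitters follow the same random choice. Here the first message alone selects the order, so the encoders are deterministic.

**Theorem 4.** The pair $(R_1^*,R_2^*)$ belongs to the region $\mathcal C_{r_1,r_2}$ of $V_{q,k}$.

*Proof.* Put $\ell=\lceil\alpha n\rceil$ and $m=\lceil\beta n\rceil$. Transmission consists of one initial letter and two blocks of length $m$. The codewords are arbitrary afterwards.

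The message $W_2$ is a uniform string of $km$ symbols from $[q]$. The second transmitter starts with a fixed letter having $s=u$. In the first block it sends $W_2$ uncoded. In the second block it sends the same symbols in a permuted order, beginning with the symbols $s_1,\dots,s_\ell$ of the first block.

Within either block these symbols are independent and uniform. The channel from $x_1\in[q]$ to $z$ is therefore memoryless, and it replaces its input by a uniform symbol with probability $1/q$. By Fano's inequality its capacity is at least

$$(1-1/q)\log q-h(1/q)\ge(1-3/q)\log q.$$

Choose a block code for it with length $\ell$, size $M_1=\lceil q^{(1-4/q)\ell}\rceil$ and vanishing error probability. Call $\lfloor\lambda M_1\rfloor$ of the messages *late* and the others *early*. The first transmitter uses the initial letter, which is received exactly, to announce which kind it has.

For an early message, it sends its codeword at the start of the first block and $*$ elsewhere. After the first block, the receiver lacks only $s_1,\dots,s_\ell$ of $W_2$. It takes

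$$N_1=1+\ell,\qquad N_2=1+m+\lceil\ell/k\rceil.$$

For a late message, the first transmitter sends $*$ throughout the first block, and its codeword at the start of the second. The receiver takes

$$N_1=1+m+\ell,\qquad N_2=1+m.$$

In both cases $W_2$ is recovered exactly, so $P_e\to0$. By (7),

$$E[N_1]/n\to\alpha+\lambda\beta,\qquad E[N_2]/n\to1,\qquad E[N]/n\to r_2.$$

Since $r_2<1$, delaying both decisions by a suitable $o(n)$ ensures $E[N]\ge r_2E[N_2]$. The last inequality of (8) gives $E[N]\ge r_1E[N_1]$ for large $n$. The rates tend to $(R_1^*,R_2^*)$. ∎

## VI. Random Variable Length Codes

We now return to an arbitrary channel.

### A. A decoding rule with erasures

Fix an input distribution and a rate pair with $\Delta>0$ in (1), and let $M_i=\lceil e^{nR_i}\rceil$. Fix a time-sharing sequence whose empirical distribution tends to $P_Q$. Given this sequence, draw all letters of both codebooks independently from $P_{X_1|Q}$ and $P_{X_2|Q}$.

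In this subsection $x_1,x_2,y$ denote words of length $n$, and $P(y|x_1,x_2)$ is the channel law. The laws $P(y|x_1)$, $P(y|x_2)$ and $P(y)$ are obtained by averaging over the missing random codewords.

Choose $0<\theta<\theta'<\Delta$, and put $\gamma=e^{-n\theta'}$ and $\eta=n\gamma$. Define

$$T(x_1,x_2)=\big\{y:\ \gamma P(y|x_1,x_2)>\max\big(M_1P(y|x_2),\,M_2P(y|x_1),\,M_1M_2P(y)\big)\big\}.$$

The decoder declares $(i,j)$ if $y\in T(x_1(i),x_2(j))$ and

$$P(y|x_1(i'),x_2(j'))\le\eta\,P(y|x_1(i),x_2(j))\quad\text{for all }(i',j')\ne(i,j).\tag{16}$$

For large $n$ we have $\eta<1$, so at most one pair qualifies. If none does, the decoder erases.

The three thresholds defining $T$ are the usual ones, as in the combined rule of [10, Sec. VI-B]. Test (16) is a classical erasure rule (see Forney [6]). Used together, they bound each wrong decision separately and make the sum over wrong decisions concentrate. Covering all cases by superexponential concentration is a technique from the theory of arbitrarily varying channels [1].

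**Lemma 5.** With probability tending to one over the codebooks, the average erasure probability is $o(1)$ and, for every message pair, the probability of declaring a wrong pair is at most $e^{-n\theta}$.

*Proof.* Suppose $(1,1)$ is sent, and first average over the codebooks. The three log-likelihood ratios in $T$ are sums of independent terms of bounded variance. Their normalized means tend to the mutual informations in (1). Since $\theta'<\Delta$, the output lies in $T(x_1(1),x_2(1))$ with probability tending to one.

Given such an output and the transmitted codewords, the sum of the likelihoods of all other pairs has mean at most

$$M_1P(y|x_2(1))+M_2P(y|x_1(1))+M_1M_2P(y)\le3\gamma P(y|x_1(1),x_2(1)).$$

So (16) fails for $(1,1)$ with probability at most $3\gamma/\eta=3/n$. The mean erasure probability thus tends to zero, and Markov's inequality gives the first claim.

For the second claim, condition on $x_1(1)$ and $x_2(1)$, and put

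$$f(x_1,x_2)=\min\big\{\eta,\ P\big(T(x_1,x_2)\,\big|\,x_1(1),x_2(1)\big)\big\},\qquad f_{ij}=f(x_1(i),x_2(j)).$$

The probability of declaring $(i,j)\ne(1,1)$ is at most $f_{ij}$. Indeed, its decoding set lies in $T(x_1(i),x_2(j))$, and summing (16) over that decoding set gives the bound $\eta$.

Let $X_1,X_2$ be fresh random codewords. For every fixed $y$ and $x_2$, Markov's inequality gives $\Pr(y\in T(X_1,x_2))\le\gamma/M_1$. The other two thresholds give analogous bounds. Consequently, for all $x_1$ and $x_2$,

$$E f(X_1,x_2)\le\frac\gamma{M_1},\qquad E f(x_1,X_2)\le\frac\gamma{M_2},\qquad E f(X_1,X_2)\le\frac\gamma{M_1M_2}.\tag{17}$$

If independent variables $Z_l\in[0,c]$ have $\sum_l E[Z_l]\le c$, then

$$\Pr\Big(\sum_lZ_l>n^2c\Big)\le e^{2-n^2}.\tag{18}$$

This follows from $E[e^{Z_l/c}]\le\exp((e-1)E[Z_l]/c)$ and Markov's inequality. We apply (18) in four ways, checking its hypotheses by (17). Each application fails with probability at most $e^{2-n^2}$.

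1. With $c=\eta$, we get $\sum_{i\ne1}f_{i1}\le n^2\eta$.
2. Condition on the first codebook. For each $i\in[M_1]$, with $c=\eta$, we get $S_i:=\sum_{j\ne1}f_{ij}\le n^2\eta$.
3. Put $\bar f(x_2)=M_1E f(X_1,x_2)$. This function is at most $\gamma$ and has mean at most $\gamma/M_2$. With $c=\gamma$, we get $\sum_{j\ne1}\bar f(x_2(j))\le n^2\gamma$.
4. Condition on a second codebook satisfying item 3. The variables $\min(S_i,n^2\eta)$, $i\ne1$, are then independent, and their means sum to at most $n^2\gamma$. With $c=n^2\eta$, their sum is at most $n^4\eta$.

Outside an event of probability $(M_1+3)e^{2-n^2}$, all these conclusions hold. By item 2, the truncation in item 4 then changes nothing. Hence, for large $n$,

$$\sum_{(i,j)\ne(1,1)}f_{ij}\le(n^4+2n^2)\eta\le e^{-n\theta}.$$

A union bound over the $M_1M_2=e^{O(n)}$ transmitted pairs finishes the proof. ∎

### B. A common decoding time

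Take $Q$ constant. Each transmitter then draws infinite i.i.d. codewords without knowing the other's message size, as in [10, Sec. VI].

**Theorem 6.** Fix a product input distribution, a rate pair with $\Delta>0$, and $0<\theta<\Delta$. With probability tending to one, i.i.d. codebooks of sizes $\lceil e^{nR_i}\rceil$ admit a decoder with

$$N_1=N_2,\qquad E[N]\le n+o(n),\qquad\hat P_e\le2e^{-n\theta}.$$

*Proof.* At time $n$, the receiver applies the rule of Lemma 5. After an erasure, it waits until time $Kn$ and uses maximum likelihood decoding, where $K$ is a constant.

A competing pair differs from the true pair in the first message, the second, or both. In each case the mean single-letter Bhattacharyya coefficient is less than one, because the corresponding mutual information is positive. Let $\kappa<1$ be the largest of the three.

The sum over all message pairs of the error probabilities at time $Kn$ has mean at most $(M_1M_2)^2\kappa^{Kn}$. Choose $K$ so that this is at most $e^{-n\Delta}$. By Markov's inequality, the sum is at most $e^{-n\theta}$ with probability tending to one. Lemma 5 now gives both the error bound and the bound on $E[N]$. ∎

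The rates are thus preserved under maximal error, but the reliability need not be. The next result, proved in Appendix A, also shows that the exponent $\Delta$ cannot be improved by a constant factor in general.

**Theorem 7.** For every $\delta>0$ there are a channel, a product input distribution and a rate pair with $\Delta>0$ having the following property. Consider sequences of codes with $N_1=N_2$, $M_i=\lceil e^{nR_i}\rceil$ and $E[N]\le n+o(n)$. Every such sequence has $\hat P_e\ge e^{-(1+\delta)n\Delta}$ for large $n$, while some such sequence has $P_e\le e^{-n\Delta/\delta}$ for large $n$.

### C. A fixed decoding order

For $0\le r\le1$, let $\mathcal R_r$ be the set of nonnegative pairs satisfying

$$R_1\le a_1,\qquad R_2\le ra_2+(1-r)C_2\qquad\text{for some }(a_1,a_2)\in\mathcal R_{MAC}.$$

This is the region found in [10, Sec. V] under average error. Its extreme cases are $\mathcal R_1=\mathcal R_{MAC}$ and $\mathcal R_0=[0,C_1]\times[0,C_2]$.

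**Theorem 8.** For every channel with $C_1,C_2>0$ and every $r\in[0,1]$,

$$\hat{\mathcal C}_{1,r}=\mathcal C_{1,r}=\mathcal R_r.$$

Moreover, $\mathcal C_{r_1,r_2}\subseteq\mathcal R_0$ for all $r_1,r_2$.

*Proof.* The converse statements are proved in Appendix B. For achievability, we extend the two-block scheme of [10]. Let $r>0$, and take $(a_1,a_2)$ in the interior of $\mathcal R_{MAC}$. Some input distribution then gives $\Delta>0$ at this pair.

During the first $m=\lceil rn\rceil$ channel uses, the transmitters send $W_1$ and part of $W_2$, using a code from Lemma 5 with rates $(a_1,a_2)$. From time $m+1$ to time $n$, the second transmitter sends the rest of $W_2$ with a single-user code of rate $C_2-\epsilon$. This block is absent if $r=1$. Finally, both messages are sent again in turn, using single-user codes of rates $C_1/2$ and $C_2/2$. This ends at a time $n'=O(n)$.

During each single-user block, the other transmitter repeats a letter that attains the relevant $C_i$. All the single-user codes can be chosen with vanishing maximal error.

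If the first block is not erased, the receiver takes $(N_1,N_2)=(m,n)$. Otherwise it takes $N_1=N_2=n'$ and uses the repeated transmissions. The maximal error probability tends to zero.

Always $N=N_1\ge rN_2$, so the constraints of Definition 1 hold. The average erasure probability vanishes, so $E[N_1]=rn+o(n)$ and $E[N_2]=n+o(n)$. The limiting rates are $a_1$ and $ra_2+(1-r)(C_2-\epsilon)$. Taking closures gives $\mathcal R_r\subseteq\hat{\mathcal C}_{1,r}$.

The case $r=0$ follows because $\hat{\mathcal C}_{1,0}$ is closed and contains $\hat{\mathcal C}_{1,r}$ for every $r>0$. ∎

**Theorem 9.** Let $(r_1,r_2)\in[0,1]^2$.

1. If $r_1\in\{0,1\}$ or $r_2\in\{0,1\}$, then $\hat{\mathcal C}_{r_1,r_2}=\mathcal C_{r_1,r_2}$ for every channel with $C_1,C_2>0$.
2. Otherwise, there is a deterministic channel with $\hat{\mathcal C}_{r_1,r_2}\ne\mathcal C_{r_1,r_2}$ on which error-free block codes achieve all of $\mathcal R_{MAC}$.

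*Proof.* Theorem 8 covers $r_1=1$. For $r_2=0$ it gives

$$\mathcal R_0=\hat{\mathcal C}_{1,0}\subseteq\hat{\mathcal C}_{r_1,0}\subseteq\mathcal C_{r_1,0}\subseteq\mathcal R_0.$$

Exchanging the users gives the other two sides of the square. The second statement follows from Theorems 3 and 4 and Section IV. ∎

## VII. Concluding Remarks

The positive results depend on averaging the decoding time over the messages, as is done in [10]. If a common decoding time had to be bounded for every message pair, a code for a deterministic channel would be a block code, and Dueck's example would apply.

For interior values of $(r_1,r_2)$, we have shown that the two regions can differ, using large alphabets. We have not determined the regions there, nor the largest possible size of the gap. The codes of Section VI are obtained by random selection, and we make no claim about their decoding complexity.

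## Appendix A: Proof of Theorem 7

Choose an integer $L$ such that $d=\frac13\log(L+1)$ satisfies $\delta d>2\log2$. The integer $q$ will be large in terms of $L$ and $\delta$.

Let $\mathcal X_1=[q]$, and let $\mathcal X_2$ consist of the $L$-element subsets of $[q]$. Call $x_1\in x_2$ a *hit*. The output is $(x_2,z)$, where $z$ is uniform on $[q]$ after a hit and $z=x_1$ otherwise. Use uniform inputs and the rates

$$R_1=\log q-d,\qquad R_2=\log\binom qL-d.$$

The second input is received exactly, and $H(X_1|Y)\le h(L/q)+(L/q)\log q$. Hence $\Delta\to d$ as $q\to\infty$.

*Maximal error.* Put $t=\lceil(1+\epsilon)n\rceil$ for a small $\epsilon>0$. By Markov's inequality, there is $c>0$ such that $\Pr(N\le t)\ge3c$ for large $n$. We may assume $\hat P_e<c$, since otherwise there is nothing to prove.

Then at least $cM_1M_2$ pairs are *good*, meaning that they are decoded correctly by time $t$ with probability at least $c$. Different good pairs have different pairs of input prefixes, since $\hat P_e<c$. For each good pair $w$, choose a possible output $y(w)$ of length $t$ on which it is decoded correctly. These outputs are distinct.

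Call $w_1'\ne w_1$ a *rival* of $(w_1,w_2)$ if $x_{1i}(w_1')\in\{x_{1i}(w_1)\}\cup x_{2i}(w_2)$ for all $i\le t$. For a good pair, record this union at each position without a hit, and record both inputs at each hit.

Among good pairs without rivals, the record determines $w_1$. It then determines the second prefix, and hence the pair. So the number of such pairs is at most

$$\left[\binom q{L+1}+L\binom qL\right]^t=\left[\binom qL\Big(\frac{q-L}{L+1}+L\Big)\right]^t.$$

Since $M_1M_2\ge[q\binom qL(L+1)^{-2/3}]^n$, this is $o(M_1M_2)$ when $q$ is large and then $\epsilon$ is small.

Thus at least $cM_1M_2/2$ good pairs have a rival. Choose one rival $w_1'$ for each, and let $H$ be the set of hit positions of $(w_1',w_2)$. Outside $H$, the codeword of $w_1'$ agrees with the component $z$ of $y(w)$. Group these good pairs by $H$, then by $w_2$, and then by $z$ outside $H$. Some nonempty group has at least

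$$(c/2)M_12^{-t}q^{|H|-t}$$

members.

Pick a member $w$ of this group, and transmit $(w_1',w_2)$, where $w_1'$ is its rival. Each chosen output of the group then has probability $q^{-|H|}$. At most one of them is decoded as $(w_1',w_2)$, and $y(w)$ is not. So at least half of them cause errors, and

$$\hat P_e\ge\frac c4M_1(2q)^{-t}\ge\exp\{-n(d+\log2+\epsilon\log(2q))-O(1)\}.$$

Since $(1+\delta)d>d+2\log2$, this proves the first claim for large $q$ and small $\epsilon$.

*Average error.* Choose $0<\phi\le1/2$ with $h(\phi)+\phi\log L<d$, and draw uniform codebooks. At time $n$, stop if exactly one message pair can produce the output with at most $\phi n$ hits, and declare that pair. Otherwise use maximum likelihood decoding at time $Kn$, as in Theorem 6.

An error at time $n$ requires the true pair to have more than $\phi n$ hits. This has probability at most $2^n(L/q)^{\phi n}$. The probability that some wrong pair qualifies is at most

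$$M_2\binom qL^{-n}+M_1e^{nh(\phi)}L^{\phi n}q^{-n},$$

which tends to zero. For large $q$, the receiver therefore stops at time $n$ with probability tending to one.

Taking $q$ and then $K$ large makes the exponent of the mean error probability as large as desired. Markov's inequality selects codebooks that have both this property and $E[N]\le n+o(n)$. ∎

## Appendix B: Converse Part of Theorem 8

The average-error converse is stated in [10]. Its proof there treats the two inputs as independent given $\{N\ge i\}$, but conditioning on this event can make them dependent. We therefore give a separate proof.

We use the strong converse of Dueck [5] and Ahlswede [2]. It states that if block codes of growing length have average success probability bounded away from zero, then the distance from their rate pairs to $\mathcal R_{MAC}$ tends to zero.

We also use Wolfowitz's argument [13] in the following form. Fix $\eta>0$ and any word of length $\ell$ for the first input. If $L$ messages of the second user are each decoded correctly with probability at least $\eta$, then

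$$\log L\le C_2\ell+O(\sqrt\ell+1),\tag{19}$$

with a constant depending only on $\eta$ and the channel.

To see this, take at each position the capacity-achieving output law of the channel $p(\cdot|x_1,\cdot)$. For every $x_2$, the divergence of $p(\cdot|x_1,x_2)$ from this law is at most $C_2$. By Chebyshev's inequality, each decoding set has measure at least $(\eta/2)e^{-C_2\ell-O(\sqrt\ell)}$ under the product of these laws. The sets are disjoint, which gives (19).

*The rectangle.* Consider any sequence of codes as in Definition 1, and let $\delta>0$. With probability at least $\delta/(1+\delta)-o(1)$, the second message is decoded correctly by time $(1+\delta)E[N_2]$. For some first message, a constant fraction of the second messages therefore have success probability bounded away from zero at that time. By (19), $R_2\le(1+\delta)C_2$. Letting $\delta\to0$ and exchanging the users gives $\mathcal C_{r_1,r_2}\subseteq\mathcal R_0$.

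*Two fixed deadlines.* Fix $\mu_1,\mu_2\ge0$, and put

$$C_\mu=\max_{(a_1,a_2)\in\mathcal R_{MAC}}(\mu_1a_1+\mu_2a_2),\qquad\Phi(t_1,t_2)=C_\mu t_1+\mu_2C_2(t_2-t_1).$$

Suppose $W_i$ is decoded from $Y^{t_i}$, where $t_1\to\infty$ and $t_1\le t_2=O(n)$. Suppose also that both decisions are correct with probability at least a constant $2\eta>0$. We claim that

$$\mu_1\log M_1+\mu_2\log M_2\le\Phi(t_1,t_2)+o(n).\tag{20}$$

Given $y^{t_1}$, let $\hat w_1$ be the first decision. List each $w_2$ for which continuing this output, with the codewords of $(\hat w_1,w_2)$ as inputs, leads to the decision $w_2$ with probability at least $\eta$. By (19), the list size is bounded by an integer $L\ge1$ with $\log L\le C_2(t_2-t_1)+O(\sqrt n)$. With probability at least $\eta$, the first decision is correct and $W_2$ is listed.

Keep a uniformly random subset of $M_2'=\lceil M_2/L\rceil$ second messages. Since $M_2'-1\le(M_2-1)/L$, the expected number of wrong retained messages in the list is at most one, given the true messages and the output. By Jensen's inequality, a uniform guess among the retained list members gives overall success probability at least $\eta/2$.

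Fixing the random choices yields a block code of length $t_1$ and sizes $(M_1,M_2')$ with at least this success probability. The strong converse gives (20).

*Random decoding times.* Let $(R_1,R_2)\in\mathcal C_{1,r}$ with $r>0$, and put $n=E[N_2]$. The constraint $E[N]\ge E[N_1]$ implies $N_1\le N_2$ almost surely. We claim that, for every $\delta>0$, with probability tending to one,

$$\mu_1\log M_1+\mu_2\log M_2\le\Phi(N_1,N_2)+\delta n.\tag{21}$$

Suppose instead that (21) fails with probability at least $c>0$ along a subsequence. By Markov's inequality, it fails together with $N_2\le2n/c$ with probability at least $c/2$. Round $N_1$ and $N_2$ up to positive multiples of $\lceil\delta'n\rceil$. For small $\delta'$, this changes $\Phi$ by at most $\delta n/2$.

Only boundedly many rounded pairs $(t_1,t_2)$ occur on this event, so one of them has probability bounded away from zero. Since $P_e\to0$, the code truncated at these deadlines has success probability bounded away from zero. This contradicts (20).

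Pass to a subsequence with $E[N_1]/n\to\rho\in[r,1]$. The function $\Phi$ is linear and $\Phi(N_1,N_2)\ge0$. Taking expectations in (21) and letting $\delta\to0$ therefore gives

$$\mu_1\rho R_1+\mu_2R_2\le\rho C_\mu+\mu_2(1-\rho)C_2.$$

As $\mu_1,\mu_2\ge0$ vary, these inequalities define the convex set $\mathcal R_\rho$ within the nonnegative quadrant. Finally, $\mathcal R_\rho\subseteq\mathcal R_r$ because $a_2\le C_2$ on $\mathcal R_{MAC}$. ∎
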